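# How Much Overparameterization Does the Edge of Stability Need? Sharp Criteria for Parameterized Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Karbasi (2024) observed that Gradient Descent (GD) on a diagonal linear network converges at the Edge of Stability (EoS) when the dimension $d$ exceeds the sample size $n$, and fails otherwise. We ask how large the surplus $d-n$ must be. In their setting of Gaussian data and a $k$-sparse prior, we study the window of step-sizes for which the prior is unstable but GD can still converge. For $k=o(\sqrt n)$, we find the asymptotic probability that this window exists. It is about $0.425$ when $k=1$ and $d=n+1$. For large $k$ there are two sharp thresholds. The window opens at $d-n=\frac{2}{3\pi}k$. It stays polynomially narrow until $d-n\approx1.52k$, a constant given by Gardner's perceptron capacity, and beyond that point we determine its width to leading order. We also prove that, whenever the window exists, GD from small initialization converges through an EoS phase for all step-sizes near its lower end. The recovery error is then proportional to the excess step-size.

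## 1 Introduction

GD with step-size $\eta$ often converges although the sharpness, the largest Hessian eigenvalue, repeatedly exceeds $2/\eta$. This is the Edge of Stability (Cohen et al., 2021). For GD to settle, it must leave the minimizer that has become unstable and find a flatter one. Overparameterization supplies other minimizers, but it does not guarantee that any of them is flatter.

Zhang and Karbasi (2024) study EoS for regression with $\beta=w_+^2-w_-^2$ and quadratic loss. Their theory treats one sample $((1,x),\mu)$. Its main case is $\eta\mu>1$, where the sparse solution is unstable, and it gives convergence under the condition $0<|x|<1/(\eta\mu)$ when $\eta\mu$ is close to $1$. For $n$ Gaussian samples, their experiments show EoS when $d>n$ and no EoS when $d=n$. This suggests a question:

> *Is one extra dimension enough? If not, how many are needed?*

We show that the required surplus is proportional to the **sparsity** of the prior and, to leading order, does not depend on the sample size.

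### 1.1 Contribution and relation to previous works

Let $\eta_*$ be the step-size at which the sparse prior loses stability.

- We compute the asymptotic probability that GD can converge at some step-size above $\eta_*$, for every $d$. For large $k$ it jumps from $0$ to $1$ at $d-n=\frac2{3\pi}k$ (Theorem 1).
- We find a second threshold, at $d-n\approx1.52k$, and above it the asymptotics of the largest usable step-size (Theorem 2).
- For generic incoherent data, we prove that one flatter interpolator suffices for convergence from small initialization just above $\eta_*$. The error is $\Theta(\eta/\eta_*-1)$, and the limit has at least $n+1$ nonzero entries (Theorem 3).

Theorem 3 is a multi-sample counterpart of Theorem 2 of Zhang and Karbasi. It concerns the exact iteration in all $2d$ weights, and it applies even when $d=n+1$.

### 1.2 Related works

**Edge of Stability.** Convergence and bifurcations in small models are analyzed by Ahn et al. (2022a) and Chen et al. (2023). Damian et al. (2022) explain how oscillations reduce sharpness. The closest multi-sample theory is that of MacDonald and Vidal (2026). They prove convergence theorems for overparameterized least squares started near a Morse–Bott manifold of flattest minima. Our iterates start near the origin, and we ask whether the minimizer they approach is already the flattest. One of our lemmas uses the two-step energy that Litman (2026) calls the edge coupling, in the manner of Marcus and Westervelt (1989).

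**Implicit bias of diagonal linear networks.** Gradient flow from vanishing initialization selects the minimum $\ell_1$ interpolator (Woodworth et al., 2020). Nacson et al. (2022) study how stability changes this bias. Even et al. (2023) describe the limit of GD through mirror descent, which motivates our use of relative entropy. Sanyal et al. (2026) refine that description. At EoS step-sizes, both descriptions assume convergence. Matveev et al. (2025) show that the norm and sharpness minimizers generally differ for one sample. To our knowledge, the surplus at which they separate for $n$ samples has not been determined. Our second threshold uses the perceptron capacity formula of Gardner (1988).

## 2 Preliminary and setup

**Notations.** Powers, absolute values and products of vectors are coordinatewise. The norm $\|\cdot\|$ is Euclidean or spectral. We write $Z$ for a standard normal variable, and "whp" for "with probability tending to one".

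### 2.1 Model and algorithm

**Regression with quadratic parameterization.** Let $X\in\mathbb R^{n\times d}$ have *columns* $x_1,\dots,x_d$, and put $H=X^\top X/n$. As in Zhang and Karbasi, the prior $\beta^*$ has $k$ nonzero entries, all of the same magnitude $\mu$. Its support is $S$. We run GD on

$$\mathcal L(w)=\frac1{4n}\|X(\beta_w-\beta^*)\|^2,\qquad \beta_w=w_+^2-w_-^2,\qquad w_{t+1}=w_t-\eta\nabla\mathcal L(w_t).$$

Changing the signs of columns, we assume $\beta^*=\mu\mathbf 1_S$.

We call $X$ *generic* if every $\min(n,d)$ columns are independent, $H$ has no zero entry, and the top eigenvalue of $H_{SS}$ is simple. Gaussian data with $k\le n$ are generic almost surely.

**The EoS window.** At a zero of $\mathcal L$, the sharpness is $\frac2n\lambda_{\max}(X\operatorname{diag}(w_+^2+w_-^2)X^\top)$. The least sharpness with which an interpolator $\beta$ can be represented is therefore $2\sigma(\beta)$, where

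$$\sigma(\beta)=\tfrac1n\lambda_{\max}\big(X\operatorname{diag}(|\beta|)X^\top\big).$$

The function $\sigma$ is a norm for generic $X$. Define

$$\eta_*=\frac1{\sigma(\beta^*)},\qquad \eta_{\max}=\frac1{\min\{\sigma(\beta):X\beta=X\beta^*\}}.$$

**Proposition 1.** *Let $X$ be generic, and let $\mathcal W$ be the set of initializations from which $\beta_{w_t}$ converges to an interpolator $\beta_\infty$. For almost every $w_0\in\mathcal W$ we have $\eta\sigma(\beta_\infty)\le1$. In particular, $\mathcal W$ has measure zero if $\eta>\eta_{\max}$. It has nonempty interior if $\eta<\eta_{\max}$.*

This is the standard stability argument (see Ahn et al., 2022b), and we include its proof. We call $(\eta_*,\eta_{\max})$ the **EoS window**. For one sample $((1,x),\mu)$ with $0<|x|<1$, it consists exactly of the step-sizes with $\eta\mu>1$ and $|x|<1/(\eta\mu)$. We do not study the brief overshoot of $2/\eta$ that can occur below $\eta_*$.

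## 3 EoS under Gaussian Data: Criteria on Overparameterization

In this section $X$ has independent standard normal entries, $n\to\infty$, and $k=o(\sqrt n)$. Write $p=\max(d-n,0)$.

**Theorem 1.** *Let $v$ be uniform on the unit sphere of $\mathbb R^k$, and let $\chi_p^2$ be an independent chi-squared variable, with $\chi_0^2=0$. For every sequence of dimensions $d$,*

$$\mathbb P(\eta_{\max}>\eta_*)=\mathbb P\Big(\chi_p^2\,\|v\|_4^4>\frac2\pi\Big)+o(1).$$

For $k=1$, the limit is $\mathbb P(|Z|>\sqrt{2/\pi})\approx0.425$ when $d=n+1$, and $e^{-1/\pi}\approx0.727$ when $d=n+2$. Thus one extra dimension fails more often than it succeeds.

To describe large $k$, put

$$G(\kappa)=\mathbb E(\kappa+Z)_+^2,\qquad \kappa_0=\sqrt{2/\pi},\qquad \gamma_1=\frac2{3\pi}\approx0.212,\qquad \gamma_2=G(\kappa_0)\approx1.520.$$

The function $G$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$.

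**Theorem 2.** *Suppose $k\to\infty$ and $p/k\to\gamma\in(0,\infty)$. Let $W=\eta_{\max}/\eta_*-1$ be the relative width of the window.*

1. *If $\gamma<\gamma_1$, then $W=0$ whp.*
2. *If $\gamma_1<\gamma<\gamma_2$, then $0<W\le C\sqrt{k/n}$ whp, for an absolute constant $C$.*
3. *If $\gamma>\gamma_2$, then*
$$\sqrt{2\log(n/k)}\;W\longrightarrow G^{-1}(\gamma)-\sqrt{2/\pi}\qquad\text{in probability}.$$

The two thresholds have different causes. The Hessian at the prior has $k$ nearly equal nonzero eigenvalues. Above $\gamma_1$, one can lower the largest of them, but only by an amount comparable to their spread. Above $\gamma_2$, one can lower all of them together.

## 4 Theoretical Analysis: Convergence and Bias under Multi-sample Case

Proposition 1 says nothing about whether small initializations belong to $\mathcal W$. We now show that they do.

**Assumption 1.** $X$ is generic, and $\sum_{j\in S}|(H-I)_{ij}|\le10^{-3}$ for every $i\le d$.

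**Theorem 3.** *Suppose Assumption 1 holds and $\eta_{\max}>\eta_*$. There are $\varepsilon_0,c,C>0$, depending only on $(X,\beta^*)$, with the following property. Fix $\eta=(1+\varepsilon)\eta_*$ with $0<\varepsilon\le\varepsilon_0$. For all sufficiently small $\alpha>0$ and every $w_0\in[\alpha/2,2\alpha]^{2d}$:*

1. *$\beta_{w_t}$ converges to an interpolator $\beta_\infty$, and*
$$\|\beta_\infty-\beta^*\|\le C\varepsilon,\qquad\sum_{t\ge0}\mathcal L(w_t)\le C\log(1/\alpha).$$
2. *The sharpness exceeds $2/\eta$ at no fewer than $c_\varepsilon\log(1/\alpha)$ iterations, where $c_\varepsilon>0$ does not depend on $\alpha$ or $w_0$.*

*Moreover, for almost every such $w_0$, both $\beta_\infty-\beta^*$ and $\beta_\infty$ have at least $n+1$ entries of magnitude at least $c\varepsilon$.*

Parts 1 and 2 include the scaling initialization $w_0=\alpha\mathbf 1$. Combining our results answers the question of the introduction.

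**Corollary 1.** *Let the data be Gaussian, with $k=o(\sqrt n)$ and $k\log d=o(n)$. Put $q=\mathbb P(\chi^2_p\|v\|_4^4>2/\pi)$.*

- *With probability $q+o(1)$, for every $\eta$ in an interval just above $\eta_*$ and all small $\alpha$, GD from $\alpha\mathbf 1$ passes through an EoS phase and converges to an interpolator.*
- *With probability $1-q+o(1)$, for every $\eta>\eta_*$, GD fails to converge to an interpolator from almost every initialization.*

The constant $\varepsilon_0$ is not explicit. Theorem 2 locates the largest step-size at which a set of initializations of positive measure converges. We do not prove that small initializations converge throughout that window.

## 5 Proof overview

This section is informal. Complete proofs are in the Appendix.

### 5.1 A toy model

Take $k=1$, $\mu=1$, $S=\{1\}$ and $d=n+1$. The kernel of $X$ is spanned by a standard Gaussian vector $h$. Moving to $\beta^*+\tau h$ changes the first coordinate by $\tau h_1$. It also activates $n$ other coordinates, each adding about $|\tau h_i|/n$ to $\sigma$ on average. Hence

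$$\sigma(\beta^*+\tau h)\approx1+\tau h_1+|\tau|\sqrt{2/\pi}.$$

A flatter interpolator exists when the gain $|h_1|$ exceeds the cost $\sqrt{2/\pi}$.

### 5.2 Overview of the main theorems

**The thresholds.** For general $k$ the cost is unchanged. The top eigenvalue responds to $\sum_{j\in S}v_j^2h_j$, where $v$ is the top eigenvector of $H_{SS}$. Optimizing over the kernel gives the gain $\chi_p\|v\|_4^2$.

To lower all $k$ eigenvalues, we instead need $-h_j>\kappa_0$ for every $j\in S$. This is a perceptron problem with $k$ patterns, $p$ dimensions and margin $\kappa_0$. We can follow such a direction until an off-support entry reaches magnitude $1$, which produces the logarithm in Theorem 2.

**The dynamics.** Near $\beta^*$, relative entropy to a flatter interpolator decreases. It starts at order $\log(1/\alpha)$, however, so it cannot keep the iterates near $\beta^*$. We therefore track a corrected relative entropy to $\beta^*$ itself. If that ever exceeds a large multiple of $\varepsilon$, the history of the trajectory shows that a stable interpolator lies next to the current iterate. The corrected entropy to this new point then traps the trajectory.

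## 6 Conclusion

For Gaussian data and a sparse prior, $d>n$ is necessary but not sufficient for convergence beyond the stability threshold of the prior. The window opens at a surplus of $\frac2{3\pi}k$ dimensions and widens abruptly at about $1.52k$. Convergence from small initialization across the whole window remains open in this regime.

# Appendix: Proofs

## A Proofs of the Results in Section 3

By homogeneity, take $\mu=1$. We write $\Gamma_i$ for the rows of a matrix $\Gamma$. We use four known facts.

**(F1)** The singular values of an $N\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$.

**(F2)** For weights $c_i\ge0$ and independent standard normals $Z_i$, we have $|\sum c_i(Z_i^2-1)|\le2\|c\|\sqrt x+2\|c\|_\infty x$ with probability at least $1-2e^{-x}$ (Laurent and Massart, 2000).

**(F3)** For a standard Gaussian matrix $\Gamma$ with $p$ columns, symmetrization and the contraction principle give
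$$\mathbb E\sup_{\|\theta\|=1}\Big|\sum_ic_i\big(|\langle\Gamma_i,\theta\rangle|-\kappa_0\big)\Big|\le4\sqrt p\,\|c\|.$$

**(F4)** If $\Gamma$ is $k\times p$ standard Gaussian, $k\to\infty$ and $p/k\to\gamma$, then
$$\max_{\|\theta\|\le1}\min_j\langle\Gamma_j,\theta\rangle\to\max(G^{-1}(\gamma),0)\quad\text{in probability}.$$
This is Gardner's formula at positive margin (Shcherbina and Tirozzi, 2003; for Gaussian patterns, Stojnic, 2013).

### A.1 Linear algebra and the kernel of the data

Let $p\ge1$, and let $\Pi$ be the projection onto $E=\operatorname{range}X_S$. The map $h\mapsto h_{S^c}$ is a bijection from $\ker X$ to $\ker((I-\Pi)X_{S^c})$. Given $(X_S,\Pi X_{S^c})$, the latter is a uniformly random $p$-dimensional subspace. On an enlarged probability space we can therefore write

$$\{h_{S^c}:h\in\ker X\}=\operatorname{range}\Gamma,\tag{1}$$

where $\Gamma$ is a $(d-k)\times p$ standard Gaussian matrix independent of $(X_S,\Pi X_{S^c})$.

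### A.2 Proof of Theorem 1

If $p=0$, the interpolator is unique and both probabilities vanish. Suppose next that $1\le p\le p_0:=\lceil n^{1/4}k^{1/2}\rceil$. Put $\Delta=\sqrt{(k+p)/n}$, and note that $\Delta\sqrt p\to0$.

Let $(s^2,v)$ be the top eigenpair of $X_S^\top X_S$. By orthogonal invariance, $v$ is uniform on the sphere up to sign. Put $e=X_Sv/s$ and $c_i=\langle x_i,e\rangle^2$. The top eigenvalue is simple, so the one-sided derivative of $\sigma$ satisfies

$$n\sigma'(\beta^*;h)=s^2\langle v^2,h_S\rangle+\sum_{i\notin S}c_i|h_i|.$$

By convexity, $\eta_{\max}>\eta_*$ exactly when this is negative for some $h\in\ker X$.

Set $\xi=s^2X_S(X_S^\top X_S)^{-1}v^2$ and $b=X_{S^c}^\top\xi$. Since $\langle\xi,Xh\rangle=0$, the first term equals $-\langle b,h_{S^c}\rangle$. By (1), the criterion becomes

$$\min_{\|\theta\|=1}\Big[\sum_{i\notin S}c_i|\langle\Gamma_i,\theta\rangle|-\langle\Gamma^\top b,\theta\rangle\Big]<0.\tag{2}$$

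Both $e$ and $\xi$ lie in $E$, so $(b,c,v)$ is independent of $\Gamma$. For $i\notin S$, the $c_i$ are independent squared standard normals. By (F3), the sum in (2) equals $n\kappa_0(1+O_P(\Delta))$, uniformly in $\theta$.

By (F1), $\|\xi\|=\sqrt n\,\|v\|_4^2(1+O_P(\Delta))$. Given $X_S$, the entries of $b$ are independent $N(0,\|\xi\|^2)$ variables, so $\|b\|=n\|v\|_4^2(1+O_P(\Delta))$. Finally, $\chi_p:=\|\Gamma^\top b\|/\|b\|$ has the chi distribution and is independent of $v$. Thus the minimum in (2) equals

$$n\big[\kappa_0(1+O_P(\Delta))-\chi_p\|v\|_4^2(1+O_P(\Delta))\big].$$

The density of $\log\chi_p^2$ is at most $C\sqrt p$. Since $\Delta\sqrt p\to0$, the error terms change the sign with probability $o(1)$. This proves the theorem for $p\le p_0$.

Both probabilities in the theorem are nondecreasing in $p$, because adding off-support columns preserves $\eta_*$ and cannot decrease $\eta_{\max}$. At $p=p_0$ both tend to one, since $\|v\|_4^4\ge1/k$ and $p_0/k\to\infty$. This covers $p>p_0$. ∎

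### A.3 Proof of Theorem 2

We have $k\|v\|_4^4\to3$ and $\chi_p^2/k\to\gamma$ in probability. Theorem 1 therefore gives part 1 and the positivity in part 2.

All estimates below hold whp. By (F1), $\|X\|\le3\sqrt n$, $\|H_{SS}-I\|\le C\sqrt{k/n}$, and $\min_iH_{ii}=1-o(1)$. Define

$$Q(h)=\frac1n\sum_{i\notin S}|h_i|x_ix_i^\top,\qquad \Lambda=\sqrt{2\log(n/k)}.$$

**Lemma 1.** *Uniformly over $h\in\ker X$ and unit vectors $u\in E$,*
$$u^\top Q(h)u=(\kappa_0+o(1))\|h_{S^c}\|/\sqrt n.$$

*Proof.* Write $h_{S^c}=\Gamma\theta$ as in (1), and normalize $\|\theta\|=1$. By (F1) and (F3), uniformly in $\theta$,
$$\|\Gamma\theta\|=(1+o(1))\sqrt n,\qquad\|\Gamma\theta\|_1=(\kappa_0+o(1))n,\qquad\|\Gamma\theta\|_\infty\le C\sqrt{k\log n}.$$
Condition on $X_S$ and $\Gamma$. For fixed $u$, the variables $\langle x_i,u\rangle$, $i\notin S$, are independent standard normals. Apply (F2) with weights $|\Gamma\theta|$ and $x=C'k\log n$. It gives
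$$\big|u^\top Q(h)u-\|\Gamma\theta\|_1/n\big|\le C(\sqrt{nx}+x^{3/2})/n=o(1).$$
For large $C'$, this holds simultaneously on a $1/n$-net of pairs $(\theta,u)$, which has size at most $(3n)^{p+k}$. Both terms are $O(\sqrt n)$-Lipschitz in $(\theta,u)$, so the estimate extends to all pairs. ∎

Lemma 1 is a statement about $X$ alone, so we may now change representation. The subspace $\ker X$ is uniformly distributed. For the rest of the proof, write $\ker X=\operatorname{range}\Gamma$ with $\Gamma$ a **$d\times p$** standard Gaussian matrix. By (F1), $\|\Gamma_{S^c}\theta\|=(1+o(1))\sqrt n\|\theta\|$ uniformly. Let $\kappa$ be the margin of $\Gamma_S$, the quantity in (F4).

**Upper bound on the width.** Let $h=\Gamma\theta$. Some $j\in S$ has $h_j\ge-\kappa\|\theta\|$. Testing against $x_j/\|x_j\|$ and using Lemma 1 gives

$$\sigma(\beta^*+h)\ge H_{jj}(1+h_j)+(\kappa_0-o(1))\|\theta\|\ge1-C\sqrt{k/n}-(\kappa-\kappa_0+o(1))\|\theta\|.\tag{3}$$

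If $\gamma<\gamma_2$, then $\kappa-\kappa_0$ has a negative limit. Since $\sigma(\beta^*)\le1+C\sqrt{k/n}$, part 2 follows.

Now let $\gamma>\gamma_2$, and fix a small $\delta>0$. For a fixed unit $\theta$, Gaussian tails and $n/k\ge\sqrt n$ give
$$\mathbb P\big(\|\Gamma_{S^c}\theta\|_\infty\le(1-\delta)\Lambda\big)\le\exp\big(-cn(k/n)^{(1-\delta)^2}/\Lambda\big)\le\exp(-kn^{\delta/3}).$$
A union bound over a $1/n$-net shows that $\|\Gamma_{S^c}\theta\|_\infty\ge(1-2\delta)\Lambda\|\theta\|$ for all $\theta$.

At a flattest interpolator $\beta^*+h$, we have $H_{ii}|h_i|\le\sigma(\beta^*+h)\le\sigma(\beta^*)$ for $i\notin S$. Hence $\|\theta\|\le(1+o(1))/((1-2\delta)\Lambda)$. Inserting this in (3) and letting $\delta\to0$ gives the upper bound in part 3.

**Construction of a direction.** Let $\theta_0$ be the unit vector attaining the margin $\kappa$. Then $\theta_0/\kappa$ is the minimum-norm solution of $\Gamma_S\theta\ge\mathbf 1$. If constraint $j$ is slack, deleting it does not change this solution, and the solution without constraint $j$ is independent of $\Gamma_j$. A union bound therefore gives
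$$\kappa\le\langle\Gamma_j,\theta_0\rangle\le2\sqrt{\log k}\le\sqrt2\,\Lambda\qquad(j\in S).$$

We next remove the largest off-support entries. Let $J=\{i\notin S:|\langle\Gamma_i,\theta_0\rangle|>(1+\delta)\Lambda\}$. We have $\mathbb E|J|\le3kn^{-\delta}$, so $|J|\le kn^{-\delta/2}$. Also, all these entries are at most $2\sqrt{\log n}$ in magnitude.

Given $\Gamma_S$ and $\Gamma\theta_0$, the projections of the rows $\Gamma_i$, $i\notin S$, onto $\theta_0^\perp$ are independent standard Gaussians. Let $\theta_1\perp\theta_0$ be the minimum-norm solution of $\Gamma_J\theta_1=\Gamma_J\theta_0$. By (F1), $\|\theta_1\|\le Cn^{-\delta/4}\sqrt{\log n}$.

Under the same conditioning, $\theta_1$ is independent of the rows outside $S\cup J$, and its law is rotation invariant in $\theta_0^\perp$. Since $\|\Gamma_j\|\le2\sqrt p$ for $j\in S$, it follows that
$$\max_{i\notin J}|\langle\Gamma_i,\theta_1\rangle|\le C\|\theta_1\|\sqrt{\log n}=o(1).$$
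Set $\tau=\frac{1-\delta}{(1+\delta)\Lambda}$ and $h=-\tau\Gamma(\theta_0-\theta_1)$. Then

$$\max_{j\in S}|1+h_j|\le1-(\kappa-o(1))\tau,\quad\|h_{S^c}\|_\infty\le1-\delta+o(1),\quad\|h_{S^c}\|=(1+o(1))\tau\sqrt n.\tag{4}$$

**Lower bound on the width.** The set $D=\{i\notin S:|h_i|>\tau^{1/4}\}$ has size at most $\rho n$, where $\rho=2\tau^{3/2}$. By (F1) and a union bound over all sets of this size,
$$\|X_D\|^2\le(1+o(1))n,\qquad\|\Pi X_D\|^2\le Cn\rho\log(1/\rho)=o(n\tau).$$
Split the sum defining $Q=Q(h)$ according to $D$. This gives $\|Q\|\le1-\delta+o(1)$. It also gives, for unit $u\in E$,
$$\|Qu\|^2\le\frac9n\sum_{i\notin S}h_i^2\langle x_i,u\rangle^2\le9\tau^{1/4}u^\top Qu+\frac9n\|\Pi X_D\|^2=o(\tau).$$

Write $\frac1nX\operatorname{diag}(|\beta^*+h|)X^\top$ in blocks along $E\oplus E^\perp$. By (4), Lemma 1 and $\sqrt{k/n}=o(\tau)$, the first diagonal block has norm at most $1-(\kappa-\kappa_0-o(1))\tau$. The second has norm at most $1-\delta+o(1)$. The off-diagonal block $B$ satisfies $\|B\|^2=o(\tau)$.

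The inequality $2y^\top By'\le\frac2\delta\|B\|^2\|y\|^2+\frac\delta2\|y'\|^2$ now yields
$$\sigma(\beta^*+h)\le1-(\kappa-\kappa_0-o(1))\tau.$$
Letting $\delta\to0$ and using (F4) completes part 3. ∎

## B Proofs of Proposition 1 and the Results in Section 4

### B.1 Simplification of the GD dynamics

Let $A=[X,-X]/\sqrt n$. Regard $S$ as a subset of $\{1,\dots,2d\}$, and take complements in this larger set. Put

$$z=\eta w^2,\qquad m=\eta\mu,\qquad z^*=m\mathbf 1_S,\qquad r=A(z-z^*),\qquad g=A^\top r.$$

A prime denotes the next iterate. GD becomes

$$w'=w(1-g),\qquad z'=z(1-g)^2.$$

The Hessian satisfies $\eta\nabla^2\mathcal L=\operatorname{diag}(g)+2\eta\operatorname{diag}(w)A^\top A\operatorname{diag}(w)$, and its spectrum depends only on $z$. Define

$$K(z)=A\operatorname{diag}(z)A^\top,\qquad\lambda(z)=\lambda_{\max}(K(z)),\qquad\omega(z)=\|z_{S^c}\|_1.$$

Call $\bar z\ge0$ an interpolator if $A\bar z=Az^*$. For such a point, define the relative entropy

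$$V_{\bar z}(z)=\sum_i\big[z_i-\bar z_i+\bar z_i\log(\bar z_i/z_i)\big].$$

Its $i$th term $V_i$ satisfies

$$\frac{(z_i-\bar z_i)^2}{2\max(z_i,\bar z_i)}\le V_i\le\frac{(z_i-\bar z_i)^2}{z_i},\qquad\text{and hence}\qquad z_i\le2\bar z_i+8V_i.\tag{5}$$

We omit coordinate indices inside sums. Note that $\sum(z-\bar z)g=\|r\|^2$. For $\|g\|_\infty\le1/2$, expanding the logarithm gives

$$V_{\bar z}(z')-V_{\bar z}(z)=-2\|r\|^2+\sum zg^2+\sum\bar z\big(g^2+\tfrac23g^3+\tfrac12g^4\big)+O(\|r\|^5).\tag{6}$$

In particular,

$$V_{\bar z}(z')-V_{\bar z}(z)\le\big(\lambda(z)+\lambda(\bar z)-2+C\|r\|\big)\|r\|^2.\tag{7}$$

**Lemma 2.** *If $z_t$ is bounded and $\sum_t\|r_t\|^2<\infty$, then $z_t$ converges to an interpolator.*

*Proof.* An accumulation point $\bar z$ is an interpolator. Zero coordinates stay zero, so $V_{\bar z}(z_t)$ is finite. It tends to zero along a subsequence, and its positive increments are summable by (7). Hence it tends to zero, and (5) gives $z_t\to\bar z$. ∎

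**Proof of Proposition 1.** Suppose $\eta<\eta_{\max}$. Splitting a flattest $\beta$ into its positive and negative parts gives an interpolator $\bar z$ with $\lambda(\bar z)<1$. By (7), small sublevel sets of $V_{\bar z}$ are invariant, and the squared residuals are summable there. Lemma 2 gives convergence.

Now let $w_0\in\mathcal W$. Then $g_t\to0$, so each $|w_{+,i}w_{-,i}|$ is eventually nonincreasing and the signs of the weights are eventually constant. Since $\beta_{w_t}$ converges, so does $w_t$.

If $\eta\sigma(\beta_\infty)>1$, the symmetric Jacobian of the GD map at the limit has an eigenvalue below $-1$. Split the space into its expanding subspace and the orthogonal complement. Consider two orbits that remain in a small ball around the limit. If the expanding component of their difference were the larger one, it would remain so and grow geometrically, which is impossible. The points whose orbits remain in the ball thus lie on a Lipschitz graph of positive codimension, a null set. Countably many such balls cover all unstable minimizers.

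It remains to show that preimages of null sets are null. The GD map is polynomial, so it suffices that its Jacobian determinant is not identically zero. At $w=(s,0,\dots,0)$ the Jacobian is diagonal. The coefficient of $s^2$ in each diagonal entry is a nonzero multiple of an entry of $H$, which proves the claim. ∎

### B.2 Initial phase and transition to oscillation

From now on Assumption 1 holds and $\lambda(z^*)=1+\varepsilon$, with $0<\varepsilon\le10^{-3}$. Constants $c,C$ depend only on $(X,\beta^*)$. Put $\ell=\log(1/\alpha)$.

We have $\|H_{SS}-I\|\le10^{-3}$, so $|m-1|\le0.003$. Since $A_S$ is injective, every $y\in\mathbb R^{2d}$ satisfies

$$\|y\|\le C\big(\|Ay\|+\|y_{S^c}\|_1\big).\tag{8}$$

**Lemma 3.** *For small $\alpha$ and $5\ell\le t\le10\ell$, we have $z_{t,j}\in[\frac34,\frac65]$ for $j\in S$, and $z_{t,i}\le\alpha$ for $i\notin S$. Also $z_{t,i}\ge\alpha^3$ unless $i\in S+d$.*

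*Proof.* We prove by induction on $t\le10\ell$ that $z_j\le6/5$ on $S$ and $z_i\le\alpha$ off $S$. Under these bounds, Assumption 1 gives

$$1-g_j=a_j-z_j\quad\text{for some }a_j\in[1.995,2.005]\qquad(j\in S).\tag{9}$$

The map $z\mapsto z(a_j-z)^2$ has three properties:

- On $[0,\frac65]$, it is at most $4(2.005)^3/27<\frac65$.
- On $[\frac34,\frac65]$, it is decreasing and at least $1.2(0.795)^2>\frac34$.
- On $[0,\frac34]$, it is at least $1.55z$.

So $z_{t,j}\ge z_{0,j}$. Since $2/\log1.55<5$, the coordinate enters $[\frac34,\frac65]$ before time $5\ell$ and stays there.

Each step multiplies $z_jz_{j+d}$ by $(1-g_j^2)^2\le1$. Thus $z_{t,j+d}\le z_{0,j+d}\le\alpha$. Every remaining coordinate has $|g_i|\le0.002$. Within $10\ell$ steps it changes by a factor between $\alpha^{0.05}$ and $\alpha^{-0.05}$, so it stays in $[\alpha^3,\alpha]$. ∎

**Lemma 4.** *There are a constant $C_1$ and an integer $N_\varepsilon$ such that, for small $\alpha$, any $N_\varepsilon$ consecutive times in $[5\ell,10\ell]$ include one at which the sharpness exceeds $2/\eta$ and $V_{z^*}(z_t)<C_1\varepsilon$.*

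*Proof.* Consider first an orbit in the box $\mathcal B=[\frac34,\frac65]^S\times\{0\}$, which is invariant by the preceding proof. Take positive weights, and restrict to the coordinates in $S$. Then GD reads $w'=\nabla F(w)$, with $F=\frac12\|w\|^2-\eta\mathcal L$. By (9),
$$\nabla^2F\preceq\operatorname{diag}(2.005-z_j-1.998z_j)\preceq-\tfrac15I.$$
The bounded quantity $F(w_t)+F(w_{t+1})-\langle w_t,w_{t+1}\rangle$ has increment
$$F(w_{t+2})-F(w_t)-\langle\nabla F(w_t),w_{t+2}-w_t\rangle\le-\tfrac1{10}\|w_{t+2}-w_t\|^2.$$
Hence every accumulation point has period one or two.

*Size of a cycle.* On such a cycle, $(1-g)(1-g')=1$ on $S$. Put $u=z(1-g)>0$ and $q=g^2/(1-g)\ge0$. Then
$$g+g'=-q,\qquad(g-g')^2=q^2+4q,\qquad z-z'=u(g-g'),\qquad z+z'=u(2+q).$$
With sums over $S$, it follows that
$$\|r-r'\|^2+2\|r+r'\|^2=\sum(4mq-uq^2)\le4m\sum q.$$
Since $K(z^*)\preceq(1+\varepsilon)I$, the left side is at least $\frac m{1+\varepsilon}\sum(3q^2+4q)$. Therefore $3\sum q^2\le4\varepsilon\sum q$, and $\sum q\le4k\varepsilon/3$. Now $z_S-m\mathbf 1=H_{SS}^{-1}g_S$, so (5) gives $V_{z^*}<C_1\varepsilon$ on the cycle.

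*Sharpness on a cycle.* The only fixed point in $\mathcal B$ is $z^*$, whose sharpness is $2(1+\varepsilon)/\eta$. For a cycle with $y=w'-w\ne0$, set $\phi(s)=\eta\mathcal L(w+sy)$. Then $\int_0^1\phi''=2\|y\|^2$. The quadratic $\phi''$ is strictly convex because $A(y^2)\neq0$. So it exceeds $2\|y\|^2$ at an endpoint, where the sharpness exceeds $2/\eta$.

Every orbit from $\mathcal B$ therefore meets the open set described in the lemma. By compactness and continuity, the hitting time is bounded on a neighborhood of $\mathcal B$. Lemma 3 places the iterates in this neighborhood. ∎

### B.3 A corrected relative entropy

Put $u=z(1-g)$ and define

$$\Psi_{\bar z}(z)=V_{\bar z}(z)-\tfrac14\|r\|^2+\sum\big(\tfrac14z+\tfrac13\bar z\big)g^3+\tfrac74\sum(u-\bar z)g^2.$$

**Lemma 5.** *Let $\varrho>0$ be sufficiently small, let $\varepsilon\le\varrho$, and put $U=\{z\ge0:\|z-z^*\|\le\varrho\}$. Let $\bar z\in U$ be an interpolator, and let $z\in U$ have $V_{\bar z}(z)<\infty$. Then $\frac13V_{\bar z}(z)\le\Psi_{\bar z}(z)\le V_{\bar z}(z)$, and*

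$$\Psi_{\bar z}(z')-\Psi_{\bar z}(z)\le\big(\lambda(\bar z)-1+C\bar\omega^2\big)\|r\|^2-\tfrac12N-c\|r\|^4,$$

*where $\bar\omega=\omega(z)+\omega(\bar z)$ and $N=\lambda(\bar z)\|r\|^2-r^\top K(\bar z)r\ge0$.*

*Proof.* By (5), $\|r\|^2\le2\lambda(\max(z,\bar z))V_{\bar z}\le2.2V_{\bar z}$. The last two sums in $\Psi_{\bar z}$ are $O(\varrho\|r\|^2)$. This proves the comparison.

Write $\Delta$ for a one-step increment. Put $s=g+g'$ and $\mathcal E=\|r+r'\|^2+\|r\|^4$, and let $\simeq$ denote equality up to $O(\varrho\mathcal E)$. Combining (6) with the identity $\langle r,r-r'\rangle=\sum z(2g^2-g^3)$ gives

$$\Delta\big(V_{\bar z}-\tfrac14\|r\|^2\big)\simeq(\lambda(\bar z)-1)\|r\|^2-N-\tfrac14\|r+r'\|^2+\sum\big(\tfrac12z+\tfrac23\bar z\big)g^3+\tfrac12\sum\bar zg^4.$$

Substituting $g'=s-g$ and $u'=u(1-s-g^2+gs)$ gives

$$\begin{aligned}
\Delta\sum zg^3&\simeq-2\sum zg^3+\sum\bar z(3g^2s+2g^4),\\
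\Delta\sum\bar zg^3&\simeq-2\sum\bar zg^3+3\sum\bar zg^2s,\\
\Delta\sum(u-\bar z)g^2&\simeq-\sum\bar z(g^2s+g^4)+R,
\end{aligned}$$

where $R=\sum(u-\bar z)s(g'-g)$. In the weighted sum, the terms in $g^3$ and $g^2s$ cancel:

$$\Delta\Psi_{\bar z}\simeq(\lambda(\bar z)-1)\|r\|^2-N-\tfrac14\|r+r'\|^2-\tfrac34\sum\bar zg^4+\tfrac74R.$$

We have $2A(u-\bar z)=r+r'-A(zg^2)$. By (8), $\|u-\bar z\|\le C(\bar\omega+\sqrt{\mathcal E})$. Hence
$$\tfrac74|R|\le C(\bar\omega+\sqrt{\mathcal E})\|r+r'\|\|r\|\le\tfrac18\|r+r'\|^2+C\bar\omega^2\|r\|^2+C\varrho\mathcal E.$$

Finally, square the identity $\lambda(\bar z)\|r\|^2=N+\sum\bar zg^2$ and apply Cauchy–Schwarz. This gives $\|r\|^4\le C(N+\sum\bar zg^4)$. Thus
$$\tfrac12N+\tfrac18\|r+r'\|^2+\tfrac34\sum\bar zg^4\ge2c\,\mathcal E,$$
which absorbs the errors when $\varrho$ is small. ∎

### B.4 Proof of Theorem 3

Part 2 follows from Lemma 4. That lemma also gives a time $t_0\in[5\ell,10\ell]$ with $V_{z^*}(z_{t_0})<C_1\varepsilon$.

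We choose, in order, a small $\varrho$, a large $M\ge C_1$, a small $\varepsilon$, and a small $\alpha$. Constants $c,C$ do not depend on $M$. In particular, $M^2\varepsilon$ may be taken as small as we like.

**Step 1: a bound on the total residual.** Fix an interpolator $\hat\beta$ with $\sigma(\hat\beta)<\sigma(\beta^*)$. Moving it toward $\beta^*$ and using convexity, we may assume $\hat\beta_S>0$. Let $\hat z$ be $\eta$ times the pair of its positive and negative parts. Then $\hat z$ vanishes on $S+d$, and $\lambda(\hat z)\le1-c$ for small $\varepsilon$.

Lemma 3 gives $V_{\hat z}(z_{t_0})\le C\ell$. By (7), for small $\varrho$, each step from a point of $U$ decreases $V_{\hat z}$ by at least $c\|r\|^2$. Therefore

$$\sum_{t=t_0}^T\|r_t\|^2\le C\ell\qquad\text{whenever }z_{t_0},\dots,z_T\in U.\tag{10}$$

**Step 2: the first crossing.** Let $e$ be the top unit eigenvector of $K(z^*)$, and write $r^\perp=r-\langle e,r\rangle e$. Put $\Psi_t=\Psi_{z^*}(z_t)$.

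Suppose $z_t\in U$ and $\Psi_t\le M\varepsilon$, as is the case at $t_0$. Then $\omega(z_t)\le3M\varepsilon$ and $\|z_t-z^*\|\le C\sqrt{M\varepsilon}$, so $z_{t+1}\in U$. Lemma 5 and the spectral gap of $K(z^*)$ give

$$\Psi_{t+1}-\Psi_t\le2\varepsilon\|r_t\|^2-c\|r_t^\perp\|^2-c\|r_t\|^4.\tag{11}$$

If $\Psi_t\le M\varepsilon$ for all $t\ge t_0$, go to Step 6. Otherwise, let $T\ge t_0$ be the first time with $\Psi_{T+1}>M\varepsilon$. The right side of (11) is positive at $T$, so

$$\|r_T\|^2\le C\varepsilon,\qquad\|r_T^\perp\|\le C\varepsilon,\qquad\Psi_T\ge M\varepsilon-C\varepsilon^2.$$

By (8), $\|z_T-z^*\|\le C\sqrt\varepsilon$. The support thus contributes at most $C\varepsilon$ to $V_{z^*}(z_T)$, and

$$(M-C)\varepsilon\le\omega(z_T)\le3M\varepsilon.$$

**Step 3: a nearby interpolator.** Let $J=\{i\notin S:z_{T,i}\ge\varepsilon\}$, and let $P$ project onto $(\operatorname{range}A_S)^\perp$. Since $Pe=0$,
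$$\|PA_Jz_{T,J}\|\le\|r_T^\perp\|+C\varepsilon\le C\varepsilon.$$

Hoffman's bound (1952) states that, for a fixed matrix $B$, every $y\ge0$ lies within $C_B\|By\|$ of the cone $\{h\ge0:Bh=0\}$. There are finitely many possible sets $J$. So there is $h_J\ge0$ with $PA_Jh_J=0$ and $\|h_J-z_{T,J}\|\le C\varepsilon$.

Choose $h_S$ with $A_Sh_S=-A_Jh_J$, and set the other entries of $h$ to zero. For large $M$,

$$Ah=0,\qquad\|h\|\le CM\varepsilon,\qquad\|h_J\|_1\ge M\varepsilon/2.$$

Thus $\bar z=z^*+h$ is an interpolator in $U$. Applying (5) on $S$, on $J$, and on the remaining coordinates gives

$$V_{\bar z}(z_T)\le C\varepsilon.\tag{12}$$

**Step 4: this interpolator is stable.** We estimate $Y=\sum_{i\in S\cup J}h_i\log(z_{T,i}/z_{t_0,i})$ in two ways. The coordinates in $J$ have grown from at most $\alpha$ to at least $\varepsilon$. For small $\alpha$,

$$Y\ge\tfrac12M\varepsilon\log(\varepsilon/\alpha)-CM\varepsilon\ge\tfrac14M\varepsilon\ell.$$

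On the other hand, $Y=2\sum_{t=t_0}^{T-1}\sum_ih_i\log(1-g_{t,i})$. The linear terms vanish because $Ah=0$. With $D=e^\top K(h)e$, we obtain

$$Y=-D\sum_t\langle e,r_t\rangle^2+O\Big(\|h\|\sum_t\|r_t\|\big(\|r_t^\perp\|+\|r_t\|^2\big)\Big).$$

Summing (11) and using (10) gives $\sum_t(\|r_t^\perp\|^2+\|r_t\|^4)\le C\varepsilon\ell$. By Cauchy–Schwarz and (10), the error above is $O(M\varepsilon^{3/2}\ell)$.

Compare the two estimates, and use $\sum_t\langle e,r_t\rangle^2\le C\ell$. This gives $D\le-cM\varepsilon$. Perturbation of the simple top eigenvalue now yields

$$\lambda(\bar z)\le1+\varepsilon+D+C\|h\|^2\le1+\varepsilon-cM\varepsilon+CM^2\varepsilon^2\le1-\varepsilon,$$

for large $M$ and small $\varepsilon$.

**Step 5: trapping.** We claim that $z_t\in U$ and $\Psi_{\bar z}(z_t)\le\Psi_{\bar z}(z_T)$ for all $t\ge T$. Suppose this holds at time $t$. By (12) and Lemma 5, $V_{\bar z}(z_t)\le C\varepsilon$. Then (5) gives $\|z_t-\bar z\|\le C\sqrt\varepsilon$ and $\omega(z_t)\le CM\varepsilon$. Hence $z_{t+1}\in U$, and Lemma 5 gives
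$$\Psi_{\bar z}(z_{t+1})-\Psi_{\bar z}(z_t)\le(-\varepsilon+CM^2\varepsilon^2)\|r_t\|^2\le0.$$
The claim follows by induction.

**Step 6: convergence and bias.** In both cases, $z_t\in U$ and $\omega(z_t)\le CM\varepsilon$ for all $t\ge t_0$. By (10) and Lemma 2, $z_t$ converges to an interpolator $z_\infty$. By (8), $\|z_\infty-z^*\|\le CM\varepsilon$. The loss is $\|r_t\|^2/(4\eta^2)$, and it is bounded during the first $t_0\le10\ell$ steps. Since $M$ depends only on $(X,\beta^*)$, part 1 follows.

For almost every $w_0$, Proposition 1 gives $\sigma(\beta_\infty)\le\sigma(\beta^*)/(1+\varepsilon)$. As $\sigma$ is a norm, $\|\beta_\infty-\beta^*\|\ge c\varepsilon$.

By genericity, every unit vector in $\ker X$ has at least $n+1$ nonzero entries. By compactness, its $(n+1)$st largest magnitude is at least $c$. This proves the last claim for $\beta_\infty-\beta^*$. It also holds for $\beta_\infty$, which agrees with this difference off $S$ and has entries at least $\mu/2$ on $S$. ∎

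### B.5 Proof of Corollary 1

Given $x_i$, the entries $H_{ij}$ with $j\in S\setminus\{i\}$ are independent $N(0,\|x_i\|^2/n^2)$ variables. The $\ell_1$ norm on $\mathbb R^k$ is $\sqrt k$-Lipschitz. Gaussian concentration, (F1) and a union bound therefore give, whp,

$$\max_i\sum_{j\in S}|(H-I)_{ij}|\le C\,\frac{k+\sqrt{k\log(nd)}}{\sqrt n}=o(1).$$

So Assumption 1 holds whp. By Theorem 1, the event $\eta_{\max}>\eta_*$ has probability $q+o(1)$. Apply Theorem 3 on this event and Proposition 1 on its complement. ∎
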